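\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb,nicefrac}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.3cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\half}{\nicefrac{1}{2}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\co}[1]{\overline{#1}}

\title{Trivalence from the Sure-Thing Principle:\\
A Representation Theorem for Atomless Credences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Trivalent theories of conditionals postulate three truth values and define the probability of a sentence as the probability that it is true, given that it is true or false. We prove a converse. An agent with an atomless credence on facts assigns probabilities, possibly undefined, to the sentences of an arbitrary language under factual suppositions. Assume that she evaluates facts by conditionalization, that negation complements probability, that conjoining a settled certainty to a gap-free sentence changes nothing, and that intermediate probabilities can be removed by supposing more facts. Then she obeys the sure-thing principle for countable partitions if and only if \emph{every} sentence has trivalent truth conditions that yield its probability by the above formula. No truth values, truth-functionality or continuity are assumed for non-factual sentences. If the last of the four assumptions is replaced by five laws for the connectives, exactly one theory of conditionals obeys the principle: that of \'Egr\'e, Rossi and Sprenger, with Cooper's conditional and quasi-conjunction.
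\end{abstract}

\section{Introduction and Overview}\label{sec:intro}

A theory of indicative conditionals has to say when they are true and how probable they are. The second question has a widely shared answer (Adams 1975). For conditional-free $A$ and $B$,
\begin{equation*}
p(A\to B)=p(B\mid A). \tag{Adams's Thesis}
\end{equation*}
Lewis (1976) showed that if this answer is to survive conditionalization, it can be combined with classical truth conditions and classical probability only in trivial cases.

\'Egr\'e, Rossi and Sprenger (2022; henceforth ERS) develop a way out that goes back to de Finetti (1936). Each sentence $X$ divides the worlds into those where it is true ($X_T$), false ($X_F$) and indeterminate ($X_I$). Compounds are evaluated by the tables of Cooper (1968). Given a credence $c$, and in agreement with McDermott (1996) and Cantwell (2006), they set
\[
p(X)=\frac{c(X_T)}{c(X_T)+c(X_F)}.
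\]
This yields Adams's Thesis, probabilities for all nested and compound conditionals, and logics for certain and for uncertain inference.

So trivalence is \emph{sufficient} for reconciling the truth conditions of conditionals with their probabilities. Does anything make it \emph{necessary}? One might try four truth values, or a continuum, or none at all. One might use another formula, or other tables. The question is pressing because the account has a conspicuous cost: a conjunction can be more probable than one of its conjuncts. We would like to know whether a more refined account could avoid this.

In this paper we start from probabilities alone and derive the semantics. The central premise is a form of the \emph{sure-thing principle}: the probability of a sentence lies within the range of the probabilities it has in the cells of a countable partition. This is what remains of the Law of Total Probability, which drives Lewis's proof, when we say nothing about the weights of the cells. The weaker principle is compatible with Adams's Thesis. We show that, for atomless credences and given four background postulates, it holds exactly when every sentence has trivalent truth conditions and a probability given by the above quotient. The language may contain any connectives whatever. We then show that Cooper's tables can be derived too, from laws that a classical theory of conditionals can also satisfy.

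The paper has three parts. The first states the postulates: Section \ref{sec:frame} introduces probability under suppositions, and Section \ref{sec:st} the sure-thing principle. The second contains the results. Section \ref{sec:tri} gives the representation theorem and two variants, Section \ref{sec:app} applies it to conditionals, conjunctions and modals, and Section \ref{sec:cooper} establishes the uniqueness of the ERS account. The third part compares the results with earlier work (Section \ref{sec:comp}) and assesses their scope (Section \ref{sec:ccl}). All proofs are in Appendix \ref{app}.

\section{Probability under Suppositions}\label{sec:frame}

Let $(\Omega,\Alg,c)$ be a countably additive probability space. We call the members of $\Alg$ \emph{facts} or \emph{events}, and write $\top=\Omega$, $\bot=\emptyset$ and $\co A=\Omega\setminus A$. Unless stated otherwise, $c$ is \emph{atomless}, so that every event can be split in any given proportion. This holds as soon as the agent can entertain an infinite sequence of fair coin tosses. A \emph{supposition} is an event of positive credence. We identify suppositions that differ by a null set, and read inclusions and partitions of suppositions accordingly.

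A \emph{language} is any set $\LL\supseteq\Alg$ with a unary operation $\neg$ and a binary operation $\wedge$. We call its members sentences. They may involve conditionals, modals or anything else, and we impose no algebraic laws on them. The letters $X,Y,Z$ range over sentences, and $A,B,C$ over facts.

An \emph{assignment} is a partial function $P$ that takes a sentence $X$ and a supposition $E$ to a number $P(X\mid E)\in[0,1]$: the probability of $X$ for an agent who supposes $E$. This is a primitive notion and not a quotient. We allow it to be undefined, as conditional probabilities sometimes are, but we do not require that it ever be. An equation between such terms means that both sides are undefined, or both are defined and equal.

\begin{definition}
A sentence $X$ is \emph{accepted}, \emph{rejected}, \emph{void} or \emph{assessable throughout} an event $E$ if, for every supposition $G\subseteq E$, the value $P(X\mid G)$ is, respectively, $1$, $0$, undefined or defined.
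\end{definition}

\noindent Our four \emph{basic postulates} are the following.

\begin{description}
\item[Facts] $P(A\mid E)=c(A\mid E)$ for every fact $A$.
\item[Negation] $P(\neg X\mid E)=1-P(X\mid E)$.
\item[Idle Conjunct] If $Y$ is accepted throughout $E$ and $X$ is assessable throughout $E$, then $P(X\wedge Y\mid E)=P(Y\wedge X\mid E)=P(X\mid E)$.
\item[Resolution] For all $X$ and $E$, there is a supposition $G\subseteq E$ such that $P(X\mid G)$ is $0$, $1$ or undefined.
\end{description}

Idle Conjunct is the only one that concerns conjunction. It applies when one conjunct stays certain, and the other keeps having a probability, whatever else is supposed. It is therefore silent on the cases over which theories of compound conditionals disagree.

Resolution says that no intermediate probability is immune to all further factual information. It holds if, as in Lewis's setting, every sentence of positive probability can be made certain by a supposition. It also holds if an agent who knows all the facts mentioned in a sentence has no uncertainty left about that sentence. Theorems \ref{thm:product} and \ref{thm:cooper} will do without it.

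\section{The Sure-Thing Principle}\label{sec:st}

Suppose you would find $X$ at least $80\%$ probable on the supposition that it rains, and also on the supposition that it does not. Then you should find it at least $80\%$ probable now. The general principle is conglomerability in the sense of de Finetti (1930), extended from facts to all sentences. We borrow its name from Savage (1954).

\begin{description}
\item[Sure Thing] Let $E$ be partitioned into finitely or countably many suppositions $E_i$. Then $P(X\mid E)$ is defined if and only if some $P(X\mid E_i)$ is, and in that case it lies between the infimum and the supremum of the defined values $P(X\mid E_i)$, endpoints included.\footnote{Adams and ERS count a degenerate probability as $1$. Under that convention, and given Negation, Sure Thing amounts to two claims: a lower bound that holds in every cell holds in their union, and degeneracy is inherited by stronger suppositions.}
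\end{description}

\noindent The principle is implicit in two familiar ways of giving content to probabilities.

\begin{definition}
$P$ is \emph{bettable} if for every $X$ there is a function $g:[0,1]\times\Omega\to\mathbb R$, nonincreasing in the first argument and integrable in the second, such that for every supposition $E$ the set of zeros of $x\mapsto\int_E g(x,\omega)\,dc$ is $\{P(X\mid E)\}$ if $P(X\mid E)$ is defined, and $[0,1]$ otherwise.

$P$ is \emph{scorable} if for every $X$ there is a function $\ell:[0,1]\times\Omega\to[0,\infty)$, integrable in the second argument, such that for every supposition $E$ the function $x\mapsto\int_E\ell(x,\omega)\,dc$ strictly decreases up to $P(X\mid E)$ and strictly increases afterwards if $P(X\mid E)$ is defined, and vanishes otherwise.
\end{definition}

Here $g(x,\omega)$ is the net gain in world $\omega$ from buying a bet on $X$ at price $x$, and $\ell(x,\omega)$ is the inaccuracy of announcing $x$. We prescribe no particular form for either. What matters is that they depend only on $x$ and the facts. Each condition implies Sure Thing, by an argument that is standard in the theory of elicitation (see Gneiting 2011).

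Sure Thing is nonetheless a substantive requirement. Two fair coins are tossed, and we consider the sentence:
\begin{quote}
If the first lands heads, the second lands heads; and if the first lands tails, the second lands heads.
\end{quote}
The best-known classical accounts give it the product of the two conditional probabilities, that is, $\nicefrac14$ (van Fraassen 1976; McGee 1989; Flaminio, Godo and Hosni 2020). If we apply the same rule after supposing that the coins agree, we get $1\cdot0=0$. After supposing that they disagree, we get $0\cdot1=0$. Thus Sure Thing fails.

\section{Trivalence}\label{sec:tri}

\begin{definition}
$P$ is \emph{trivalent} if for every sentence $X$ there is a partition of $\Omega$ into (possibly empty) events $X_T,X_F,X_I$ such that, for all suppositions $E$,
\begin{equation*}\label{eq:ratio}
P(X\mid E)=\frac{c(X_T\cap E)}{c(X_T\cap E)+c(X_F\cap E)}, \tag{Ratio}
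\end{equation*}
where the right side is undefined if its denominator is $0$.
\end{definition}

\noindent The following is the main result of the paper.

\begin{theorem}[Trivalence]\label{thm:main}
Let $c$ be atomless, and let $P$ be an assignment on any language that satisfies Facts, Negation, Idle Conjunct and Resolution. The following are equivalent:
\begin{enumerate}
\item[(1)] $P$ satisfies Sure Thing.
\item[(2)] $P$ is bettable.
\item[(3)] $P$ is scorable.
\item[(4)] $P$ is trivalent.
\end{enumerate}
The events $X_T,X_F,X_I$ are then unique up to null sets.
\end{theorem}

The substance lies in the step from (1) to (4). For a single sentence, Sure Thing leaves a great deal of freedom. We could apply any nondecreasing function to the quotient, or weight the worlds unequally, or let some worlds take absolute priority over others. The theorem says that none of these options survives once the sentence can be negated and conjoined with facts.

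A numerical case shows why. Let $X$ be accepted throughout $T$ and rejected throughout $F$. Suppose that $T_1\subseteq T$ and $F_1\subseteq F$ are small and equally likely, but that $P(X\mid T_1\cup F_1)$ is $\nicefrac45$ instead of $\half$. Choose further events $C\subseteq T$ and $B\subseteq F$ with the relative weights in Table \ref{tab:square}, and let $Z$ be the sentence ``($X$ or $B$) and not $C$''. In the top row, $Z$ has the probability of $X$. In the bottom row and in each column, Idle Conjunct reduces $Z$ to a fact. So $Z$ has probability $\nicefrac45$ in both rows and $\nicefrac23$ in both columns, and Sure Thing demands both values for the whole table.

\begin{table}[htb]
\centering
\begin{tabular}{l|cc|c}
 & inside $T$ & inside $F$ & $P(Z\mid\text{row})$\\ \hline
$Z$ follows $X$ & $T_1$: weight 2 & $F_1$: weight 2 & $\nicefrac45$\\
$Z$ reverses $X$ & $C$: weight 1 & $B$: weight 4 & $\nicefrac45$\\ \hline
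$P(Z\mid\text{column})$ & $\nicefrac23$ & $\nicefrac23$ &
\end{tabular}
\caption{\small A departure from \eqref{eq:ratio} for $X$ produces a violation of Sure Thing for $Z$.}\label{tab:square}
\end{table}

The argument is quantitative. For $\delta\ge0$, say that $P$ satisfies \emph{Sure Thing up to $\delta$} if the following holds for every sentence $X$ and every finite or countable partition of a supposition $E$ into suppositions $E_i$:
\begin{enumerate}
\item[(a)] $P(X\mid E)$ is defined if and only if some $P(X\mid E_i)$ is;
\item[(b)] if it is defined and all defined values $P(X\mid E_i)$ are $1$, then it is $1$;
\item[(c)] if it is defined, then $\inf_iP(X\mid E_i)-\delta\le P(X\mid E)\le\sup_iP(X\mid E_i)+\delta$, where $i$ ranges over the cells with a defined value.
\end{enumerate}

\begin{theorem}[Stability]\label{thm:stable}
Let $c$ be atomless, and let $P$ satisfy the four basic postulates and Sure Thing up to $\delta$. Then every sentence has a partition $X_T,X_F,X_I$ for which the two sides of \eqref{eq:ratio} are defined for the same suppositions and differ by at most $9\delta$.
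\end{theorem}

\noindent The bound does not depend on the complexity of the sentence or on the probability of the supposition.

One may suspect that Resolution does most of the work, since it mentions $0$, $1$ and undefinedness. But we can drop it if we keep, for gap-free sentences, the usual rule for conjunction with a fact.

\begin{description}
\item[Product Rule] If $X$ is assessable throughout $E$, then $P(X\wedge A\mid E)=c(A\mid E)\,P(X\mid A\cap E)$. The right side is read as $0$ if $A\cap E$ is null.
\end{description}

\begin{theorem}[Trivalence without Resolution]\label{thm:product}
Let $c$ be atomless, and let $P$ satisfy Facts, Negation, the Product Rule and Sure Thing. Then for every $X$ there are an event $D$ and a measurable $v:D\to[0,1]$ such that, for all suppositions $E$,
\[
P(X\mid E)=\frac{1}{c(D\cap E)}\int_{D\cap E}v\,dc .
\]
Hence \eqref{eq:ratio} holds in the product of $\Omega$ with the uniform distribution on $[0,1]$, if we identify $E$ with $E\times[0,1]$ and let $X$ be true at $(\omega,u)$ when $\omega\in D$ and $u<v(\omega)$, and false when $\omega\in D$ and $u\ge v(\omega)$.
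\end{theorem}

\noindent In this setting, a failure of Resolution can always be attributed to one further variable about which the agent makes no suppositions. In Theorem \ref{thm:main} itself, no hypothesis is redundant:

\begin{proposition}\label{prop:indep}
The implication from (1) to (4) in Theorem \ref{thm:main} fails if atomlessness, or any one of the four basic postulates, is omitted.
\end{proposition}

\section{Conditionals, Conjunctions and Modals}\label{sec:app}

So far we have assumed nothing about conditionals. Say that a sentence $A\to B$ obeys \emph{Adams's Thesis under suppositions} if $P(A\to B\mid E)=c(B\mid A\cap E)$ whenever $c(A\cap E)>0$. This leaves open what happens when the antecedent is supposed false. Theorem \ref{thm:main} settles that case.

\begin{corollary}\label{cor:table}
Assume the hypotheses of Theorem \ref{thm:main} and Sure Thing. If $A\to B$ obeys Adams's Thesis under suppositions, and $A\cap B$ and $A\setminus B$ are not null, then, up to null sets, $A\to B$ is true on $A\cap B$, false on $A\setminus B$ and indeterminate on $\co A$.
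\end{corollary}

\noindent This is de Finetti's table for simple conditionals. If $\co A$ is not null either, it follows that $P$ cannot be everywhere defined. We thus obtain a triviality result in the style of Lewis that assumes neither additivity nor the ratio definition of conditional probability for sentences containing a conditional.

Next, consider ``partitioning sentences'' $(A\to B)\wedge(\co A\to C)$, such as the sentence about the coins. With Strong Kleene conjunction they are never true, which is a standard objection to trivalent semantics (Bradley 2002). With quasi-conjunction they can be true, but a conjunction can then be more probable than a conjunct. Under our postulates, no third option exists, and the second defect takes its most extreme form.

\begin{corollary}\label{cor:drop}
Assume the hypotheses of Theorem \ref{thm:main} and Sure Thing. Let $A\to B$ and $\co A\to C$ obey Adams's Thesis under suppositions, where $A\setminus B$ and $\co A\setminus C$ are not null. If their conjunction has positive probability under some supposition, then for every $\varepsilon>0$ there is a supposition under which it has probability above $1-\varepsilon$ while one conjunct has probability $0$.
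\end{corollary}

Finally, ERS name the treatment of ``might'' and ``must'' as a priority for future work. It is natural to accept both ``might $A$'' and ``must $A$'' under any supposition that entails $A$, and to reject both under any supposition that excludes $A$. The proof of Theorem \ref{thm:main} shows that this already determines their probabilities.

\begin{corollary}\label{cor:modal}
Let $c$ be atomless, and let $P$ satisfy Facts, Negation, Idle Conjunct and Sure Thing. If $X$ is accepted throughout $A$ and rejected throughout $\co A$, then $P(X\mid E)=c(A\mid E)$ for every supposition $E$.
\end{corollary}

\noindent An account of this kind on which ``might $A$'' is ever more probable than $A$ must therefore give up one of these four postulates.

\section{Uniqueness of Cooper's Tables}\label{sec:cooper}

Theorem \ref{thm:main} does not say how the truth conditions of a compound depend on those of its parts. To address this, let $\LL^\to$ be the language freely generated from the facts by $\neg$, $\wedge$ and $\to$, with disjunction defined by De Morgan's law. Each world $\omega$ gives the facts classical values, and Table \ref{tab:cooper} extends these to a valuation $v_\omega$ of $\LL^\to$. The \emph{Cooper assignment} is defined by \eqref{eq:ratio}, where $X_T$, $X_F$ and $X_I$ are the sets of worlds with $v_\omega(X)=1$, $0$ and $\half$. This is the probability of ERS, except that they replace undefined values by $1$.

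\begin{table}[htb]
\centering
\begin{tabular}{c|c}
 & $\neg$\\ \hline
$1$ & $0$\\ $\half$ & $\half$\\ $0$ & $1$
\end{tabular}\qquad
\begin{tabular}{c|ccc}
$\wedge$ & $1$ & $\half$ & $0$\\ \hline
$1$ & $1$ & $1$ & $0$\\
$\half$ & $1$ & $\half$ & $0$\\
$0$ & $0$ & $0$ & $0$
\end{tabular}\qquad
\begin{tabular}{c|ccc}
$\to$ & $1$ & $\half$ & $0$\\ \hline
$1$ & $1$ & $\half$ & $0$\\
$\half$ & $1$ & $\half$ & $0$\\
$0$ & $\half$ & $\half$ & $\half$
\end{tabular}
\caption{\small Negation, quasi-conjunction and Cooper's conditional.}\label{tab:cooper}
\end{table}

Consider five further laws.

\begin{description}
\item[Ramsey Test] $P(A\to X\mid E)=P(X\mid A\cap E)$ for facts $A$ with $c(A\cap E)>0$.
\item[Import-Export] $P(X\to(Y\to Z)\mid E)=P((X\wedge Y)\to Z\mid E)$.
\item[Idempotence] $P(X\wedge X\mid E)=P(X\mid E)$.
\item[Redundancy] For facts $A,B,C$ with $A\subseteq B$ and $c(A\cap E)>0$, both $C\wedge(A\to B)$ and $(A\to B)\wedge C$ have probability $c(C\mid E)$ under $E$.
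\item[Replacement] If $X$ and $Y$ are both accepted, both rejected, or both void throughout $E$, then replacing an occurrence of $X$ by $Y$ in a sentence does not change its probability under $E$.
\end{description}

\noindent Redundancy says, for example, that ``it is cold, and if it rains then it rains'' is exactly as probable as ``it is cold'', so long as rain is a live possibility.

\begin{theorem}[Uniqueness]\label{thm:cooper}
Let $c$ be atomless. Exactly one assignment on $\LL^\to$ satisfies Facts, Negation, Idle Conjunct, Sure Thing and the five laws above. It is the Cooper assignment.
\end{theorem}

Resolution is not assumed here, and no value is stipulated for a conditional whose antecedent has probability zero. That such a conditional is void is part of the conclusion. Nor do the five laws presuppose trivalence:

\begin{proposition}\label{prop:classical}
For every atomless $c$, some assignment on $\LL^\to$ satisfies the four basic postulates and the five laws, is everywhere defined, and is a classical probability function under each supposition.
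\end{proposition}

\noindent It is therefore Sure Thing that decides between this classical theory and the trivalent one.

ERS allow credences with atoms, and sentential variables that take the third value. Their probability functions are nevertheless characterized by our postulates, since each of them can be realized by an agent with an atomless credence.

\begin{corollary}\label{cor:axiom}
Let $p$ be a function on the formulas built from countably many variables by $\neg$, $\wedge$ and $\to$. Then $p$ is a probability function in the sense of ERS if and only if there are an atomless space, an assignment $P$ satisfying the postulates of Theorem \ref{thm:cooper}, and a substitution $\varphi\mapsto\varphi^*$ of sentences of $\LL^\to$ for the variables, such that $p(\varphi)=P(\varphi^*\mid\Omega)$ for all $\varphi$, with undefined values read as $1$.
\end{corollary}

\noindent Their logics $\mathsf C$ and $\mathsf U$ of certain and uncertain inference are defined by quantifying over these functions. Both can thus be defined without mentioning a third truth value.

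\section{Comparisons}\label{sec:comp}

The trivalent literature proceeds from truth values to probabilities. De Finetti (1936) models conditionals on bets that can be called off, and ERS motivate \eqref{eq:ratio} by the odds for such bets. Cantwell (2006) gives laws of non-bivalent probability for sentences that are already assumed to be true, false or neither. \'Egr\'e, Rossi and Sprenger (forthcoming) prove, within trivalent semantics, that every compound of conditionals is equivalent to a simple conditional. Theorem \ref{thm:main} yields the probabilistic form of that reduction without the semantics: every $X$ has the probability of $X_T$ given $X_T\cup X_F$. It also shows that, under the basic postulates, allowing bets with arbitrary world-dependent stakes and refunds yields no prices beyond those of de Finetti's bets. We know of no earlier derivation of trivalence and \eqref{eq:ratio} from the sure-thing principle.

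Triviality results, from Lewis (1976) to Bradley (2000) and Russell and Hawthorne (2016), show that certain principles about conditionals or modals are jointly untenable. Corollary \ref{cor:modal} belongs to this family. Lassiter (2020) examines how trivalent semantics escapes such results, and Ciardelli and Ommundsen (2024) argue that probabilities of conditionals are probabilities under a supposition and need not obey the classical laws. Our framework is close to the latter view. What we add is a description of all the escapes that keep Sure Thing and the basic postulates.

McGee (1981) showed that probabilistic validity is not characterized by any finite matrix, and Schulz (2009) gave a related negative result for three-valued accounts of compounds. These results concern semantics with finitely many values. Corollary \ref{cor:drop} has different hypotheses, and applies to accounts with any number of truth values or none.

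Mathematically, Sure Thing is an averaging axiom. Bolker (1966) represents averaging set functions as quotients of measures, using strict averaging together with impartiality and continuity conditions. Hamze Bajgiran and Owhadi (2021) obtain weighted averages with priorities, for vector-valued functions that satisfy a non-collinearity condition. In both cases the weights are free parameters. We assume only weak averaging of real values, and the compounds of Table \ref{tab:square} force the weights to be the agent's credences. The regrouping in that table is akin to Simpson's paradox, whose connection with the sure-thing principle was discussed by Blyth (1972). The model for Proposition \ref{prop:classical} adapts the sequence models of van Fraassen (1976), with antecedents deleting worlds from a sequence as in Goldstein and Santorio (2021).

\section{Conclusions}\label{sec:ccl}

For an agent with an atomless credence, the main components of the trivalent account can be derived from constraints on probability.

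\begin{description}
\item[Truth Conditions] Given the basic postulates, Sure Thing provides every sentence with essentially unique trivalent truth conditions. So does the existence of bets or accuracy scores settled by the facts (Theorem \ref{thm:main}).
\item[Probability] Under the same assumptions, \eqref{eq:ratio} is the only possible formula. It holds approximately if Sure Thing holds exactly for certainty and definedness, and approximately otherwise (Theorem \ref{thm:stable}).
\item[Connectives] With the five laws of Section \ref{sec:cooper} in place of Resolution, the Cooper assignment is the only one left (Theorem \ref{thm:cooper}).
\end{description}

These results do not show that Sure Thing is correct for conditionals. A reader who finds Corollary \ref{cor:drop} intolerable may take it as a reason to reject the principle. She must then accept that the probabilities of some sentences are neither bettable nor scorable in our sense. Whether there is a comparable classification of theories that give up Negation or Idle Conjunct, as a treatment of epistemic modals may require, is a question we leave open.

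\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Adams, E. W. (1975). \emph{The Logic of Conditionals}. Dordrecht: Reidel.
\item Blyth, C. R. (1972). On Simpson's paradox and the sure-thing principle. \emph{Journal of the American Statistical Association} 67, 364--366.
\item Bolker, E. D. (1966). Functions resembling quotients of measures. \emph{Transactions of the American Mathematical Society} 124, 292--312.
\item Bradley, R. (2000). A preservation condition for conditionals. \emph{Analysis} 60, 219--222.
\item Bradley, R. (2002). Indicative conditionals. \emph{Erkenntnis} 56, 345--378.
\item Cantwell, J. (2006). The laws of non-bivalent probability. \emph{Logic and Logical Philosophy} 15, 163--171.
\item Ciardelli, I. and A. Ommundsen (2024). Probabilities of conditionals: updating Adams. \emph{No\^us} 58.
\item Cooper, W. S. (1968). The propositional logic of ordinary discourse. \emph{Inquiry} 11, 295--320.
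\item de Finetti, B. (1930). Sulla propriet\`a conglomerativa delle probabilit\`a subordinate. \emph{Rendiconti del Reale Istituto Lombardo di Scienze e Lettere} 63, 414--418.
\item de Finetti, B. (1936). La logique de la probabilit\'e. In \emph{Actes du congr\`es international de philosophie scientifique}, vol.~4. Paris: Hermann.
\item \'Egr\'e, P., L. Rossi and J. Sprenger (2022). Certain and uncertain inference with indicative conditionals. arXiv:2207.08276.
\item \'Egr\'e, P., L. Rossi and J. Sprenger (forthcoming). Probability for trivalent conditionals. \texttt{iris.unito.it/handle/2318/2142754}.
\item Flaminio, T., L. Godo and H. Hosni (2020). Boolean algebras of conditionals, probability and logic. \emph{Artificial Intelligence} 286. arXiv:2006.04673.
\item Gneiting, T. (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association} 106, 746--762.
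\item Goldstein, S. and P. Santorio (2021). Probability for epistemic modalities. \emph{Philosophers' Imprint} 21.
\item Hamze Bajgiran, H. and H. Owhadi (2021). Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630.
\item Lassiter, D. (2020). What we can learn from how trivalent conditionals avoid triviality. \emph{Inquiry} 63, 1087--1114.
\item Lewis, D. (1976). Probabilities of conditionals and conditional probabilities. \emph{Philosophical Review} 85, 297--315.
\item Lyapunov, A. A. (1940). Sur les fonctions-vecteurs compl\`etement additives. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} 4, 465--478.
\item McDermott, M. (1996). On the truth conditions of certain `if'-sentences. \emph{Philosophical Review} 105, 1--37.
\item McGee, V. (1981). Finite matrices and the logic of conditionals. \emph{Journal of Philosophical Logic} 10, 349--351.
\item McGee, V. (1989). Conditional probabilities and compounds of conditionals. \emph{Philosophical Review} 98, 485--541.
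\item Russell, J. S. and J. Hawthorne (2016). General dynamic triviality theorems. \emph{Philosophical Review} 125, 307--339.
\item Savage, L. J. (1954). \emph{The Foundations of Statistics}. New York: Wiley.
\item Schulz, M. (2009). A note on two theorems by Adams and McGee. \emph{Review of Symbolic Logic} 2, 509--516.
\item van Fraassen, B. C. (1976). Probabilities of conditionals. In W. Harper and C. Hooker (eds.), \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, vol.~1. Dordrecht: Reidel.
\end{list}}

\appendix
\section{Proofs of the Results}\label{app}

The labels (a), (b) and (c) refer to the clauses of Sure Thing up to $\delta$. Sure Thing itself is the case $\delta=0$. Given Negation, clause (b) also holds with $0$ in place of $1$.

\begin{lemma}[Decomposition]\label{lem:dec}
Assume Negation and Sure Thing up to $\delta$. For every $X$ there are, up to null sets, largest events $T$, $F$ and $V$ throughout which $X$ is accepted, rejected and void, respectively. They are pairwise disjoint, and $X$ is assessable throughout $\co V$. If Resolution holds, they cover $\Omega$.
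\end{lemma}

\begin{proof}
Let $X$ be accepted throughout each of countably many events. Any supposition inside their union splits into countably many suppositions, each inside one of the events, and so has value $1$ by (a) and (b). Thus the events throughout which $X$ is accepted are closed under countable unions. One of them therefore has maximal credence, and it includes all the others up to null sets. The same argument gives $F$ and $V$. Disjointness is immediate. If $P(X\mid G)$ is undefined, then $X$ is void throughout $G$ by (a), so $G\subseteq V$. Hence $X$ is assessable throughout $\co V$.

Now assume Resolution, and suppose that $R=\Omega\setminus(T\cup F\cup V)$ is not null. For $i\in\{0,1\}$, call a supposition $G$ an $i$-set if $P(X\mid G)=i$. Every supposition inside $R$ includes a $0$-set or a $1$-set. Either every supposition inside $R$ includes a $0$-set, or some supposition inside $R$ includes none. In both cases there are a supposition $H\subseteq R$ and an $i$ such that every supposition inside $H$ includes an $i$-set.

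Let $G\subseteq H$ be a supposition. A maximal disjoint family of $i$-sets inside $G$ is countable and covers $G$ up to a null set. So $P(X\mid G)=i$ by (a) and (b). Thus $H\subseteq T$ or $H\subseteq F$, contradicting $H\subseteq R$.
\end{proof}

\begin{lemma}[Calibration]\label{lem:cal}
Let $c$ be atomless, and assume Facts, Negation, Idle Conjunct and Sure Thing up to $\delta$. Let $X$ be accepted throughout $T$, rejected throughout $F$ and void throughout $V$, where these events partition $\Omega$. Put $D=T\cup F$. Then $P(X\mid E)$ is defined if and only if $c(D\cap E)>0$, and in that case
\[
|P(X\mid E)-c(T\mid D\cap E)|\le9\delta .
\]
\end{lemma}

\begin{proof}
Partition $E$ into its non-null intersections with $T$, $F$ and $V$. Clause (a) gives the claim about definedness. Let $x=c(T\mid D\cap E)$. If $x\in\{0,1\}$, clause (b) gives $P(X\mid E)=x$. So let $0<x<1$. It suffices to show $P(X\mid E)\le x+9\delta$, since the same bound for $\neg X$ gives the other inequality. Put $s=P(X\mid E)-\delta$. We may assume $s>x$, and we must show $s-x\le8\delta$.

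\medskip\noindent\emph{Step 1: four events.} Define $y$ and $k$ by
\[
\sqrt{1-y}=\frac{\sqrt{1-x}+\sqrt{1-s}}{2},\qquad k=\sqrt{\frac{x(1-x)}{y(1-y)}} .
\]
Then $0<x<y<s\le1$. Choose $n$ so large that $\varepsilon=c(D\cap E)/n$ satisfies $\varepsilon(1+k)\le\min(c(T),c(F))$. Split each of $T\cap E$ and $F\cap E$ into $n$ equally likely parts, and join the parts in pairs, one from each. These $n$ suppositions, together with $V\cap E$ if it is not null, partition $E$. By (c), one pair $T_1\subseteq T$, $F_1\subseteq F$ satisfies
\[
P(X\mid T_1\cup F_1)\ge s,\qquad c(T_1)=\varepsilon x,\qquad c(F_1)=\varepsilon(1-x).
\]
By the choice of $\varepsilon$, there are events $B\subseteq F\setminus F_1$ and $C\subseteq T\setminus T_1$ with
\[
c(B)=\varepsilon ky,\qquad c(C)=\varepsilon k(1-y).
\]
Both $c(T_1)/c(C)$ and $c(B)/c(F_1)$ equal $\sqrt{xy}/\sqrt{(1-x)(1-y)}$. Hence
\[
c(T_1\mid T_1\cup C)=c(B\mid F_1\cup B)=m,\quad\text{where }m=\frac{\sqrt{xy}}{\sqrt{xy}+\sqrt{(1-x)(1-y)}} .
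\]

\medskip\noindent\emph{Step 2: a compound sentence.} Let $Y=\neg(\neg X\wedge\co B)$ and $Z=Y\wedge\co C$. The sentence $\neg X$ is assessable throughout $D$ and accepted throughout $F$. The fact $\co B$ is assessable throughout $\Omega$ and accepted throughout $\co B$. So Idle Conjunct, Negation and Facts give, for suppositions $G$,
\begin{align}
P(Y\mid G)&=P(X\mid G)&&\text{if }G\subseteq D\setminus B,\label{e1}\\
P(Y\mid G)&=c(B\mid G)&&\text{if }G\subseteq F.\label{e2}
\end{align}
Thus $Y$ is accepted throughout $T$ and throughout $B$, and rejected throughout $F\setminus B$. By Lemma \ref{lem:dec}, it is accepted throughout $T\cup B$ and assessable throughout $D$. Applying Idle Conjunct to $Z$, we get
\begin{align}
P(Z\mid G)&=P(Y\mid G)&&\text{if }G\subseteq D\setminus C,\label{e3}\\
P(Z\mid G)&=c(\co C\mid G)&&\text{if }G\subseteq T\cup B.\label{e4}
\end{align}

\medskip\noindent\emph{Step 3: two partitions.} Let $H=T_1\cup F_1\cup B\cup C$. By \eqref{e3} and \eqref{e1}, $P(Z\mid T_1\cup F_1)\ge s>y$. By \eqref{e4}, $P(Z\mid B\cup C)=y$. So $P(Z\mid H)\ge y-\delta$.

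On the other hand, $P(Z\mid T_1\cup C)=m$ by \eqref{e4}, and $P(Z\mid F_1\cup B)=m$ by \eqref{e3} and \eqref{e2}. So $P(Z\mid H)\le m+\delta$, and therefore $y-m\le2\delta$.

By the Cauchy--Schwarz inequality, the denominator of $m$ is at most $1$. Hence $1-m\ge\sqrt{(1-x)(1-y)}$, and
\begin{align*}
2\delta\ge y-m&\ge\sqrt{1-y}\,\bigl(\sqrt{1-x}-\sqrt{1-y}\bigr)\\
&=\frac{\sqrt{1-x}+\sqrt{1-s}}{2}\cdot\frac{\sqrt{1-x}-\sqrt{1-s}}{2}=\frac{s-x}{4}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:stable}]
Lemmas \ref{lem:dec} and \ref{lem:cal} together give Theorem \ref{thm:stable}. The case $\delta=0$ is the implication (1)$\Rightarrow$(4).

(4)$\Rightarrow$(2) and (4)$\Rightarrow$(3). Let $g(x,\omega)$ be $1-x$, $-x$ and $0$ on $X_T$, $X_F$ and $X_I$, respectively. Let $\ell=g^2$.

(2)$\Rightarrow$(1). Write $g_E(x)=\int_Eg(x,\omega)\,dc$. These functions are nonincreasing, and $g_E=\sum_ig_{E_i}$. The value $P(X\mid E)$ is undefined exactly when $g_E$ is constant. A sum of nonincreasing functions is constant exactly when every term is, which gives the claim about definedness. Suppose some $P(X\mid E_i)$ is defined. If $x$ is below all defined values, each term $g_{E_i}(x)$ is nonnegative and one is positive, so $x\ne P(X\mid E)$. The case where $x$ is above all defined values is symmetric.

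(3)$\Rightarrow$(1). Define $\ell_E$ likewise. Since $\ell\ge0$, the function $\ell_E=\sum_i\ell_{E_i}$ vanishes exactly when every term does. Otherwise, let $a$ and $b$ be the infimum and supremum of the defined values. Then $\ell_E$ strictly decreases on $[0,a]$ and strictly increases on $[b,1]$, so its minimizer $P(X\mid E)$ lies in $[a,b]$.

For uniqueness, \eqref{eq:ratio} implies that $X_T$, $X_F$ and $X_I$ are included in the disjoint events $T$, $F$ and $V$ of Lemma \ref{lem:dec}. Since they cover $\Omega$, they coincide with these events up to null sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Let $D=\co V$, with $V$ as in Lemma \ref{lem:dec}. By Sure Thing, $P(X\mid E)$ is undefined if $D\cap E$ is null, and equals $P(X\mid D\cap E)$ otherwise. We may therefore assume $c(D)>0$ and work inside $D$. For $G\subseteq D$, put $f(G)=c(G)P(X\mid G)$, with $f(G)=0$ if $G$ is null.

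We claim that $f(E_1\cup E_2)=f(E_1)+f(E_2)$ for disjoint suppositions $E_1,E_2\subseteq D$ with $c(E_1\cup E_2)\le c(D)/2$. Let $p_i=P(X\mid E_i)$. If $p_1=p_2$, the claim follows from Sure Thing. Otherwise let $p_1>p_2$ and $t=(p_1+p_2)/2$. The numbers $(p_1-t)/t$ and $(t-p_2)/(1-t)$ lie in $(0,1]$. So there are disjoint $B,C\subseteq D\setminus(E_1\cup E_2)$ with
\[
c(C)=c(E_1)\,\frac{p_1-t}{t},\qquad c(B)=c(E_2)\,\frac{t-p_2}{1-t}.
\]
Let $Y=\neg(\neg X\wedge\co B)$ and $Z=Y\wedge\co C$. For suppositions $G\subseteq D$, Negation and the Product Rule give $c(G)P(Y\mid G)=c(G\cap B)+f(G\setminus B)$. In particular, $Y$ is assessable throughout $D$. A second use of the Product Rule gives
\[
c(G)P(Z\mid G)=c(G\cap B)+f(G\setminus(B\cup C)).
\]
Hence $Z$ has probability $t$ under $E_1\cup C$ and under $E_2\cup B$. By Sure Thing it has probability $t$ under their union, so
\[
c(B)+f(E_1\cup E_2)=t\,c(E_1\cup C)+t\,c(E_2\cup B)=f(E_1)+c(B)+f(E_2).
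\]
This proves the claim.

Split $D$ into equally likely halves $D_1,D_2$, and let $\mu(G)=f(G\cap D_1)+f(G\cap D_2)$. By the claim, $\mu$ is finitely additive, and $\mu(G)=f(G)$ whenever $c(G)\le c(D)/2$. Since $0\le\mu\le c$, it is an atomless measure with a density $v:D\to[0,1]$. By Lyapunov's theorem (1940), the range of a finite-dimensional vector of atomless finite measures is convex. So any supposition $G\subseteq D$ splits into two parts with equal values of $c$ and equal values of $\mu$. Under each part, $X$ has probability $\mu(G)/c(G)$. By Sure Thing, $P(X\mid G)=\mu(G)/c(G)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:indep}]
Each of the following assignments satisfies Sure Thing and all hypotheses except the one named, and none is trivalent.

\emph{Facts.} Let $\LL=\Alg$ with complement and intersection, and let $P(A\mid E)=c'(A\mid E)$ for a probability $c'\ne c$ with the same null sets.

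\emph{Negation.} Sentences are pairs $(A,w)$, where $w:\Omega\to[1,2]$ is measurable and equals $1$ on $A$. The fact $A$ is $(A,1)$. Put $\neg(A,w)=(\co A,1)$ and $(A,w)\wedge(A',w')=(A\cap A',\max(w,w'))$, and let $P((A,w)\mid E)=c(A\cap E)/\int_Ew\,dc$.

\emph{Idle Conjunct.} Fix $A$ with $0<c(A)<1$. Add to the Boolean algebra $\Alg$ two sentences $X$ and $X'$, each the negation of the other, with $P(X\mid E)=c(A\mid E)^2=1-P(X'\mid E)$. In forming conjunctions, treat $X$ as $A$ and $X'$ as $\co A$.

\emph{Atomlessness.} Use the previous example on a space of two equally likely worlds, except that conjunction with $\top$, on either side, leaves $X$ and $X'$ unchanged. Idle Conjunct now holds: $P$ is classical at each single world, and only $\top$ is accepted throughout $\Omega$.

\emph{Resolution.} Sentences are measurable functions $v:\Omega\to[0,1]$, and facts are indicator functions. Negation is $1-v$, conjunction is the product, and $P$ is conditional expectation. The constant $\half$ has no representation by \eqref{eq:ratio} on $\Omega$.
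\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:table}--\ref{cor:modal}]
For Corollary \ref{cor:table}, let $X=A\to B$. It is accepted throughout $A\cap B$ and rejected throughout $A\setminus B$. If $S=X_T\cap\co A$ were not null, \eqref{eq:ratio} would give $P(X\mid S\cup(A\setminus B))>0$, whereas Adams's Thesis gives $0$. Symmetrically, $X_F\cap\co A$ is null.

For Corollary \ref{cor:drop}, let $Z$ be the conjunction. Then $Z_T$ is not null, and by symmetry we may assume that $S=Z_T\cap A$ is not null. For any supposition $G\subseteq\co A\setminus C$, we have $P(\co A\to C\mid S\cup G)=0$ and $P(Z\mid S\cup G)\ge c(S)/(c(S)+c(G))$. Let $c(G)$ tend to $0$.

Corollary \ref{cor:modal} is Lemma \ref{lem:cal} with $\delta=0$ and $V=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cooper}]
\emph{Existence.} The Cooper assignment satisfies Facts, Negation, Sure Thing and the Ramsey Test by \eqref{eq:ratio} and the tables. A sentence is accepted, rejected or void throughout $E$ exactly when its value is $1$, $0$ or $\half$ almost everywhere on $E$. It is assessable throughout $E$ exactly when its value is classical almost everywhere on $E$. This gives Idle Conjunct and Replacement. Idempotence is read off the table. Both sides of Import-Export have the value of $Z$ if neither $X$ nor $Y$ is false, and $\half$ otherwise. If $A\subseteq B$, then $A\to B$ is never false, so conjoining it to a fact leaves the value of that fact unchanged. This gives Redundancy.

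\medskip\noindent\emph{Uniqueness.} Let $P$ satisfy the postulates. In Steps 1 and 2, $K$ is either $\bot\to\bot$ or $\bot\to\top$.

\medskip\noindent\emph{Step 1: throughout $\Omega$, $\top\wedge K$ and $K\wedge\top$ are accepted, and $\bot\wedge K$ and $K\wedge\bot$ are rejected.} By Sure Thing, it suffices to consider suppositions $E$ with $c(E)<1$. Let $A=\co E$. Let $B=A$ if $K$ is $\bot\to\bot$, and $B=\top$ otherwise. For $C\in\{E,A\}$, let $Y$ be $C\wedge(A\to B)$ or $(A\to B)\wedge C$. For every supposition $G\subseteq A$, Redundancy gives
\[
P(Y\mid G)=c(C\mid G),\qquad P(Y\mid E\cup G)=c(C\mid E\cup G).
\]
These values differ. So, by Sure Thing, $P(Y\mid E)$ is defined, and $P(Y\mid E\cup G)$ lies between $P(Y\mid G)$ and $P(Y\mid E)$. Letting $c(G)$ tend to $0$, we get $P(Y\mid E)=1$ if $C=E$, and $P(Y\mid E)=0$ if $C=A$. By Facts and Replacement, under $E$ we may replace each of $A$, $B$ and $C$ by $\top$ or $\bot$, according to whether it includes or excludes $E$. This gives the claim.

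\medskip\noindent\emph{Step 2: $K$ is void throughout $\Omega$.} Otherwise, by Lemma \ref{lem:dec}, $K$ is assessable throughout some supposition $E$, and we may take $c(E)<1$. By Idle Conjunct and Step 1, $P(K\mid G)=P(\top\wedge K\mid G)=1$ for all suppositions $G\subseteq E$.

Let $X=\co E\to B$, where now $B=\bot$ if $K$ is $\bot\to\bot$, and $B=E$ otherwise. By Replacement, $X$ is accepted throughout $E$. By the Ramsey Test and Facts, $P(X\mid G)=0$ whenever $c(\co E\cap G)>0$. So $X$ is rejected throughout $\co E$, and $P(X\mid\Omega)=0$. But Lemma \ref{lem:cal} gives $P(X\mid\Omega)=c(E)>0$, a contradiction.

\medskip\noindent\emph{Step 3: the tables.} Let $I=\bot\to\bot$, and write $X\approx Y$ if $P(X\mid E)=P(Y\mid E)$ for all $E$. The sentences $\top$, $I$ and $\bot$ are accepted, void and rejected throughout $\Omega$. We check that, up to $\approx$, the connectives act on them as Table \ref{tab:cooper} acts on $1$, $\half$ and $0$.

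For $\neg$, this is Negation. For $\wedge$, the diagonal follows from Idempotence, the entries $\top\wedge\bot$ and $\bot\wedge\top$ from Idle Conjunct, and the other four from Step 1. For $\to$, let $J\in\{\top,I,\bot\}$. The Ramsey Test gives $\top\to J\approx J$. Step 2 gives $\bot\to\top\approx\bot\to\bot=I$. Import-Export and Replacement give the remaining entries:
\begin{align*}
&\bot\to I\;=\;\bot\to(\bot\to\bot)\;\approx\;(\bot\wedge\bot)\to\bot\;\approx\;I,\\
&I\to J\;\approx\;I\to(\top\to J)\;\approx\;(I\wedge\top)\to J\;\approx\;\top\to J\;\approx\;J.
\end{align*}

\medskip\noindent\emph{Step 4: arbitrary sentences.} Let $G$ be a non-null cell of the finite partition generated by the facts occurring in $X$. Each subsentence of $X$ has a constant Cooper value on $G$. By induction, it is accepted, void or rejected throughout $G$ according to whether this value is $1$, $\half$ or $0$. The base case is Facts. For the inductive step, use Replacement to exchange the immediate constituents for $\top$, $I$ or $\bot$, and apply Step 3.

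By Lemma \ref{lem:dec}, $X$ is therefore accepted throughout its Cooper truth set $X_T$, rejected throughout $X_F$ and void throughout $X_I$. Lemma \ref{lem:cal} with $\delta=0$ gives \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:classical}]
We associate with each sentence a set $|X|$ of infinite sequences of worlds, and write $X^\circ=\{\omega:(\omega,\omega,\dots)\in|X|\}$. Let $|A|$ consist of the sequences whose first term is in $A$. Interpret $\neg$ and $\wedge$ by complement and intersection. Let $\sigma\in|X\to Y|$ if and only if $\sigma$ has only finitely many terms in $X^\circ$, or the subsequence of those terms belongs to $|Y|$. By induction, $|X|$ is measurable, and membership in it depends only on which of the facts occurring in $X$ hold at each term. Put $P(X\mid E)=\pi_E(|X|)$, where $\pi_E$ is the law of independent draws from $c(\cdot\mid E)$.

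This assignment is everywhere defined and classical, so it satisfies Facts, Negation, Idle Conjunct and Idempotence. If $G$ decides all the facts in $X$, then $P(X\mid G)$ is $1$ or $0$, according to whether $G\subseteq X^\circ$ or not. This gives Resolution. If $c(A\cap E)>0$, the subsequence of terms in $A$ has law $\pi_{A\cap E}$ under $\pi_E$, which gives the Ramsey Test. Import-Export follows from $(X\wedge Y)^\circ=X^\circ\cap Y^\circ$. Redundancy holds because $|A\to B|$ contains every sequence when $A\subseteq B$.

For Replacement, fix $E$, and write $X\sim X'$ if $|X|$ and $|X'|$ agree $\pi_G$-almost surely for every supposition $G\subseteq E$. Sentences that are both accepted or both rejected throughout $E$ are so related. It thus suffices to show that the connectives preserve $\sim$. This is clear for $\neg$ and $\wedge$. Let $X\sim X'$ and $Y\sim Y'$. By considering suppositions that decide all the facts in $X$ and $X'$, we see that $X^\circ$ and $X'^\circ$ agree on $E$ up to a null set. Now let $G\subseteq E$. If $X^\circ\cap G$ is null, then $X\to Y$ and $X'\to Y'$ both hold $\pi_G$-almost surely. Otherwise they almost surely select the same subsequence. Its law is $\pi_{X^\circ\cap G}$, under which $|Y|$ and $|Y'|$ agree almost surely. Hence $(X\to Y)\sim(X'\to Y')$.
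\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:axiom}]
Suppose that $P$ and the substitution are given. By Theorem \ref{thm:cooper}, $P$ is the Cooper assignment. Send each world $\omega$ to the trivalent valuation $q\mapsto v_\omega(q^*)$ of the variables. The image of $c$ is a credence on valuations whose ERS probability function is $p$.

Conversely, let $p$ come from a finitely additive credence on trivalent valuations. Its marginals on finite sets of variables are consistent. By Kolmogorov's extension theorem, they are the marginals of a countably additive probability on the set of all valuations. Take the product with the uniform distribution on $[0,1]$ to obtain an atomless space. For each variable $q$, let $q^*=A_q\to B_q$, where $A_q$ is the event that $q$ has a classical value and $B_q$ the event that it has value $1$. At each world, $\varphi^*$ has the value that the underlying valuation gives to $\varphi$. The Cooper assignment therefore returns $p$.
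\end{proof}

\end{document}
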